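# The Price of Unknown Leverage Scores in Matrix Completion with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling by leverage scores promises to complete a coherent $n\times n$ matrix of rank $r$ from about $nr$ entries, even if a constant fraction of them is corrupted. The scores, however, must first be learned from corrupted entries. We determine what this costs. Let $\mu\ll\sqrt n$ bound the scores, and let a random fraction $q<1/2$ of the entries carry adversarial values. We give a two-round polynomial-time algorithm that recovers the matrix exactly from $O(nr\log n)+\mu^{3+\varepsilon}(r\log n)^{O(1/\varepsilon)}$ entries. Under the planted clique hypothesis, no polynomial-time algorithm succeeds with $\mu^{3-\varepsilon}$ entries, however adaptively it samples. With unlimited computation the exponent is $2$. For small rank, the promise can thus be kept efficiently up to coherence $n^{1/3}$ and no further. Under the same hypothesis, our lower bound shows that detecting a planted $k$-clique takes time $(n/k)^{3-o(1)}$.

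## I. Introduction

Robust matrix completion asks for a low-rank matrix $L\in\mathbb R^{n\times n}$, given some entries of
$$X=L+S,$$
where $S$ has random support and arbitrary values. The cost of uniform sampling grows with the coherence $\mu$, the largest leverage score of $L$. Huang, Liu, Du and Tao [1], following the noiseless theory of [2], propose to sample in proportion to the scores. They aim at $O(nr\log^2n)$ entries whatever the coherence.

Some bound on $\mu$ is unavoidable: if $L=e_1e_1^*$, the one informative entry is destroyed with probability $q$. The more serious obstacle is that the scores are unknown. The two-phase procedure of [1] estimates them from a pilot sample. Its supporting perturbation bound assumes that $X$ and $L$ have the same range, which gross corruption normally violates. Score estimation and a sampling lower bound are both left open there.

We therefore ask: *how many entries must an efficient algorithm read if it may sample in any way, but is not told the scores?* Our contributions are as follows.

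- Two rounds of sampling recover $L$ at any corruption rate below $1/2$. Coherence enters only through an additive term of order $\mu^{3+\varepsilon}$ (Theorem 1).
- The exponent $3$ is optimal among all adaptive polynomial-time algorithms, assuming the hardness of planted clique. The proof determines the exponent of sublinear-time planted clique detection as well (Theorem 2).
- The additive term disappears if the scores are supplied, and becomes $\mu^2$ if computation is free. The term $nr\log n$ is optimal (Theorem 3).

Section II reviews earlier work and Section III fixes the model. Section IV states the results and the algorithm. Sections V and VI prove Theorems 1 and 2, and Section VII concludes. The remaining proofs are in the Appendices.

## II. Related Work

**Notations.** $M_{i\cdot}$, $M_{\cdot j}$ and $M_{IJ}$ denote a row, a column and a submatrix. $M^*$ is the transpose and $M^\dagger$ the pseudoinverse. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, and $\circ$ is the entrywise product. For a bounded set $\mathcal D$, put
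$$w(\mathcal D)=\mathbb E\sup_{z\in\mathcal D}\langle g,z\rangle,\qquad \mathrm{rad}(\mathcal D)=\sup_{z\in\mathcal D}\|z\|_2,$$
where $g$ has independent uniform $\pm1$ entries. $C$ denotes an absolute constant that may vary, and $n$ is assumed large.

### A. Theory

Table I compares sample bounds. Known guarantees for a constant corruption rate, such as [5], use a joint incoherence parameter. It can be as large as $\mu^2r$, and we have substituted that value.

**Table I. Entries needed for exact recovery in polynomial time.**

| Ref. | Corrupted | Sampling | Scores given | Bound |
|---|---|---|---|---|
| [3] | no | uniform | no | $O(\mu nr\log n)$ |
| [2] | no | leveraged | yes | $O(nr\log^2n)$ |
| [4] | no | adaptive | no | $O(\mu nr\log^2r)$ |
| [5] | yes | uniform | no | $O(\mu^2r^2n\log^2n)$ |
| Theorem 1 | yes | two rounds | no | $O(nr\log n)+\mu^{3+\varepsilon}(r\log n)^{O(1/\varepsilon)}$ |
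| Theorem 2 | yes | any | no | at least $\mu^{3-\varepsilon}$ (conditional) |

Chen [6] observed that planted clique obstructs robust recovery when $\mu\gg\sqrt n$, even if every entry is seen. Our lower bound concerns the tractable side of that barrier.

For a $k$-clique planted among $n$ vertices, about $(n/k)^2$ adaptive queries are necessary and sufficient for detection when time is unlimited [7]. The fastest algorithm we know of takes time $\tilde O((n/k)^3+n)$ [8]. Evidence for the cube was given for restricted non-adaptive algorithms in [8], and for non-adaptive low-degree polynomials in [9]. We know of no earlier bound of this order that allows adaptivity.

### B. Algorithm

Two-phase leveraged sampling is analyzed for uncorrupted data in [10]. The adaptive methods of [11], [12] tolerate sparse noise that is confined to some of the columns.

Recovering a submatrix first and then extending it is an established idea [13], [14]. Applying [5] to a square submatrix requires side about $\mu^2$, hence $\mu^4$ entries. We use a thin submatrix, about $\mu^{1+\varepsilon}\times\mu^2$, and replace the nuclear norm by a higher-degree relaxation.

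Several ingredients are borrowed. Bounding unbalanced bicliques through higher-order correlations follows Buhai, Kothari and Steurer [15]. Lemma 4 adapts the column selection of Chierichetti et al. [16]. The projection argument in Lemma 2 is familiar from $\ell_1$ subspace embeddings [17]. Our reduction uses the random assignment of vertices to parents from Hajek, Wu and Xu [18], and graph cloning from Brennan, Bresler and Huleihel [19].

## III. Preliminary

**Definition 1 (Leverage scores).** Let $L$ have rank at most $r$, and let $P$ and $P'$ be the orthogonal projectors onto its column and row spaces. Its scores are $\mu_i=\frac nrP_{ii}$ and $\nu_j=\frac nrP'_{jj}$. For $\mu\ge1$, $\mathcal L(n,r,\mu)$ is the set of such $n\times n$ integer matrices whose scores are all at most $\mu$.

Integer entries give exact recovery a meaning in finite precision, and rational data can be scaled. Entries are at most $2^B$ in magnitude. No sample bound below depends on $B$ or on the condition number.

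A subspace is *$\tau$-flat* if its orthogonal projector has diagonal entries at most $\tau$. All entries of the projector are then at most $\tau$ in magnitude, so every vector $u$ in the subspace satisfies
$$\|u\|_\infty\le\tau\|u\|_1.\tag{1}$$

**Model 1.**

- Each position belongs to $\Omega$ independently with probability $q<1/2$. We write $\gamma=\frac12-q$.
- $X=L$ outside $\Omega$. On $\Omega$, an adversary who knows $L$ and $\Omega$ chooses the values, and may leave some unchanged.
- The algorithm knows $n,r,\mu,q,B$ and reads entries of $X$ of its choice. Reading an entry twice gives the same value.

Values that are not integers in $[-2^B,2^B]$ can be replaced by $0$. An algorithm *completes* a class if it outputs $L$ with probability at least $2/3$, for every $L$ in the class and every adversary.

Let $G(N,p)$ be the Erdős–Rényi graph, and $G(N,\kappa,p)$ the same graph with a clique planted on $\kappa$ random vertices. We use the planted clique hypothesis at every constant density, as in [18].

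**Hypothesis 1.** Fix $p\in(0,1/2]$ and $\delta>0$. Along any sequence with $N\to\infty$ and $\kappa\le N^{1/2-\delta}$, the two error probabilities of any randomized polynomial-time test between $G(N,p)$ and $G(N,\kappa,p)$ sum to at least $1-o(1)$.

## IV. Leveraged Matrix Completion with Unknown Scores

### A. Main Results

Below, $C_0$ and $c_0$ are positive constants that depend only on $q$.

**Theorem 1.** *Fix $q<1/2$ and $\varepsilon\in(0,1)$. Put $\Gamma=(r\log n)^{C_0/\varepsilon}$, and suppose $\mu^2\Gamma\le n$. For every $L\in\mathcal L(n,r,\mu)$, Algorithm 1 returns $L$ with probability at least $1-n^{-5}$. It runs in time $\mathrm{poly}(n^{1/\varepsilon},B)$ and, in two rounds, reads at most*
$$C_0\,nr\log n+\mu^{3+\varepsilon}\,\Gamma$$
*entries.*

*Proof sketch.* We first recover a thin submatrix by halving its $\ell_1$ error repeatedly. Two regression steps turn the current error into a short sum of rank-one matrices with flat factors. These lie in a semidefinite set of small width, over which $\ell_1$ fitting is accurate. The exact scores of the submatrix then guide the second round.

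**Theorem 2.** *Assume Hypothesis 1. Fix rationals $q\in(0,1/2]$, $a\in(0,1/2]$ and $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm does any of the following for all large $n$.*

*(i) Let $n$ and $k$ be powers of two with $n/k=\Theta(n^a)$. Using $O((n/k)^{3-\varepsilon})$ adaptive edge queries, tell $G(n,q)$ from $G(n,k,q)$ with probability at least $0.6$ in each case, or name a clique vertex of $G(n,k,q)$ with probability at least $0.6$.*

*(ii) Let $q<1/2$ and $\mu=n^a$. Reading $\mu^{3-\varepsilon}$ adaptively chosen entries, complete the $0/1$ matrices in $\mathcal L(n,1,\mu)$, or name a row of positive score in each nonzero one with probability at least $2/3$.*

*Proof sketch.* We answer the queries from a hard instance on slightly fewer than $(n/k)^2$ vertices. This works except at heavily queried vertices, and there are far fewer than $n/k$ of those. Either they avoid the clique and the simulation is faithful, or they meet it so often that they expose it.

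**Theorem 3.** *Fix $q\in(0,1/2)$. Put $\Gamma_0=(r\log n)^{C_0}$, and suppose $\mu\ge2$ and $\mu\Gamma_0\le n$. Then the following hold for $\mathcal L(n,r,\mu)$.*

*(a) Given the scores within a factor $2$, the class can be completed in polynomial time from $C_0nr\log n$ entries.*

*(b) With unlimited time and no scores, $C_0nr\log n+\mu^2\Gamma_0$ entries suffice.*

*(c) Without the scores, every algorithm needs $c_0(nr\log n+\mu^2)$ entries, and every one-round algorithm needs $\mu n/8$.*

**Remark 1.** For $r=n^{o(1)}$ and $\mu=n^a$ with $0<a<1$, the optimal exponent of $n$ in the sample size is as follows.

| Scores | Time | Exponent |
|---|---|---|
| given | polynomial | $1$ |
| unknown | unlimited | $\max(1,2a)$ |
| unknown | polynomial | $\max(1,3a)$ if $a<1/2$; impossible if $a>1/2$ |

The hardness claims in the last row assume Hypothesis 1, and the case $a>1/2$ is the barrier of [6]. For $a<1/3$, Algorithm 1 is optimal up to a constant factor, unconditionally.

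### B. The Sampling Procedure

Put $s=\mu r$ and $d=2\lceil1/\varepsilon\rceil$. Choose a large absolute constant $C_1$, then a small one $c_1$, and set
$$\omega=\frac{c_1\gamma^3}{r^5\log^3n},\qquad K_0=\lceil C_1\gamma^{-2}\log n\rceil,$$
$$K_1=\lceil8d(12s)^{2/d}\omega^{-2}\rceil,\qquad K_2=\lceil192\,ds\,(2/\omega)^{2d}\log n\rceil.$$
Then $2K_0\le K_1\le K_2$ and $sK_2\le\mu^2\Gamma\le n$.

**Algorithm 1 (Two-round leveraged sampling).**

1. Independently put each row in $I$ with probability $K_1s/n$, and each column in $J$ with probability $K_2s/n$. Read $X_{IJ}$.
2. Recover the *core* $A=L_{IJ}$ by Algorithm 2.
3. Let $\pi_i$ be the diagonal entries of the projector onto the column space of $A$. Round $K_0\pi_i$ up to an integer power of $4$, leaving $0$ as it is, and call the result $p_i$. Put $i$ in $I'$ with probability $p_i$. Select columns $J'$ in the same way. Read rows $I'$ and columns $J'$ in full.
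4. For each $j\in[n]$, minimize $\sum_{i\in I'}p_i^{-1/2}|X_{ij}-u_i|$ over $u$ in the column space of $A$. The minimizers are the columns of $\hat L_{I\cdot}$. Obtain $\hat L_{\cdot J}$ symmetrically.
5. Output $\hat L_{\cdot J}A^\dagger\hat L_{I\cdot}$.

The algorithm aborts if a step is undefined or exceeds its budget.

## V. Proof of Theorem 1

We use four lemmas, proved in Appendix A. In the first two, $\Omega$ contains each coordinate independently with probability $q$.

**Lemma 1.** *Fix a bounded set $\mathcal D$. With probability at least $1-n^{-10}$, for all $z\in\mathcal D$, all $\rho\ge0$ and all $S$ supported on $\Omega$,*
$$\|S-\rho z\|_1-\|S\|_1\ge2\gamma\|\rho z\|_1-C\rho\big(w(\mathcal D)+\mathrm{rad}(\mathcal D)\sqrt{\log n}\big).$$

**Lemma 2.** *Fix a $(2/K_0)$-flat subspace $E\subseteq\mathbb R^m$, $m\le n$. With probability at least $1-n^{-10}$, for all $z\in E$ and all $S$ supported on $\Omega$,*
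$$\|S-z\|_1\ge\|S\|_1+\gamma\|z\|_1.\tag{2}$$

**Lemma 3.** *Let the projector onto $E\subseteq\mathbb R^m$, $m\le n$, have diagonal $(\pi_i)$, and let $K\ge K_0$. Keep coordinate $i$ independently with probability $p_i\in[K\pi_i,1]$, and multiply it by $p_i^{-1/2}$. With probability at least $1-n^{-10}$, this map is injective on $E$, its image is $(2/K)$-flat, and at most $2\sum_ip_i+K$ coordinates are kept.*

**Lemma 4.** *Put $\ell=\lceil\log_2(2n)\rceil$. Suppose $M$ has at most $n$ rows and $\|M-A\|_1\le\Delta$ for some $A$ of rank at most $r$. Given $M,r$ and $\Delta>0$, a randomized polynomial-time procedure finds $M_1$ with*
$$\operatorname{rank}M_1\le4r\ell,\qquad\|M_1-A\|_1\le17r\ell\Delta.$$
*It fails with probability at most $1/2$, and reports when it does.*

### A. Sufficient Condition for Recovering the Core

Let $A$ be a fixed $n_1\times n_2$ integer matrix of rank at most $r$, with $n_1,n_2\le n$ and $\|A\|_\infty\le2^B$. Assume that its column space is $\tau$-flat and its row space is $\sigma$-flat, where $\tau,\sigma\le1/K_0$. We see all of $Y=A+S$, corrupted as in Model 1. Define
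$$\mathcal F=\{xy^*:\ \|x\|_1\le1,\ \|x\|_\infty\le\tau,\ \|y\|_1\le1,\ \|y\|_\infty\le\sigma\},$$
and fix a compact convex set $\mathcal C\supseteq\mathcal F$.

**Algorithm 2 (Core recovery).** Start with $M=0$ and $\Delta=n_1n_22^B$. While $\Delta\ge1/2$, set
$$\Delta_1=17r\ell\Delta,\quad\Delta_2=3r\Delta_1/\gamma,\quad\Delta_3=3r^2\Delta_2/\gamma,\quad\rho=5r\ell\Delta_3,$$
and do the following.

1. Obtain $M_1$ from Lemma 4, with up to $C\log(n+B)$ attempts.
2. For each $i$, let $f_i$ minimize $\|Y_{i\cdot}-f^*M_1\|_1+2\Delta_1\|f\|_\infty$. Let $M_2$ have rows $f_i^*M_1$.
3. For each $j$, let $v_j$ minimize $\|Y_{\cdot j}-M_2v\|_1+2\Delta_2\|v\|_\infty$. Let $M_3$ have columns $M_2v_j$.
4. Find $Z\in\mathcal C$ minimizing $\|Y-M_3-\rho Z\|_1$ to within $\gamma\Delta/4$.
5. Let $M$ be $M_3+\rho Z$ with its entries rounded to multiples of $\Delta/(2n_1n_2)$. Halve $\Delta$.

Finally, round $M$ to the nearest integer matrix.

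**Lemma 5.** *If $w(\mathcal C)\le\omega$, Algorithm 2 returns $A$ with probability at least $1-3n^{-9}$.*

*Proof.* Assume that (2) holds for the row space of $A$ in every row, and for its column space in every column. Assume also the conclusion of Lemma 1 for $\mathcal D=\mathcal C-\mathcal C$. These events do not involve the iterates. Together with the failures of Step 1, they exclude probability at most $(2n+2)n^{-10}$. We show that the invariant $\|M-A\|_1\le\Delta$ is preserved.

*Weights.* By Auerbach's lemma, the column space of $A$ has a basis $(u_t)$ with $\|u_t\|_1=1$ whose dual functionals have norm one. Hahn–Banach extends these to vectors $\varphi_t$ with $\|\varphi_t\|_\infty\le1$. Put
$$\alpha_i=\frac1r\sum_t|u_t(i)|,\qquad\bar f_i=\sum_tu_t(i)\varphi_t.$$
Then $\|\alpha\|_1\le1$, and $\|\alpha\|_\infty\le\tau$ by (1). For every $u$ in the column space,
$$u(i)=\bar f_i^*u,\qquad\|\bar f_i\|_\infty\le r\alpha_i.\tag{3}$$
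The row space gives weights $\beta$ in the same way, with $\|\beta\|_1\le1$ and $\|\beta\|_\infty\le\sigma$. The algorithm does not need to know $\alpha$ or $\beta$.

*Step 2.* Write
$$Y_{i\cdot}-f^*M_1=S_{i\cdot}-(f^*A-A_{i\cdot})-f^*(M_1-A).$$
The second term lies in the row space, and the third has $\ell_1$ norm at most $\Delta_1\|f\|_\infty$. By (2), the objective is at least
$$\|S_{i\cdot}\|_1+\gamma\|f^*A-A_{i\cdot}\|_1+\Delta_1\|f\|_\infty.$$
By (3), its value at $\bar f_i$ is at most $\|S_{i\cdot}\|_1+3r\Delta_1\alpha_i$. Therefore
$$\gamma\|f_i^*A-A_{i\cdot}\|_1+\Delta_1\|f_i\|_\infty\le3r\Delta_1\alpha_i,$$
and so
$$\|(M_2-A)_{i\cdot}\|_1\le\Delta_2\alpha_i.\tag{4}$$

*Step 3.* By (4), $\|M_2-A\|_1\le\Delta_2$. The same argument for columns gives
$$\gamma\|Av_j-A_{\cdot j}\|_1+\Delta_2\|v_j\|_\infty\le3r\Delta_2\beta_j.$$
Apply (3) to $Av_j-A_{\cdot j}$ and use (4):
$$|(M_3-A)_{ij}|\le r\alpha_i\|Av_j-A_{\cdot j}\|_1+\Delta_2\alpha_i\|v_j\|_\infty\le\Delta_3\alpha_i\beta_j.$$
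Steps 2 and 3 do not increase rank. Hence the matrix with entries $(A-M_3)_{ij}/(\Delta_3\alpha_i\beta_j)$, where $0/0=0$, has rank at most $5r\ell$ and entries in $[-1,1]$.

Choose a basis of maximal volume among its rows. By Cramer's rule, the matrix is a sum of at most $5r\ell$ terms $x_ty_t^*$ with $\|x_t\|_\infty,\|y_t\|_\infty\le1$. Thus
$$A-M_3=\Delta_3\sum_t(\alpha\circ x_t)(\beta\circ y_t)^*=\rho Z_0$$
for some $Z_0\in\operatorname{conv}\mathcal F\subseteq\mathcal C$.

*Steps 4 and 5.* Comparing $Z$ with $Z_0$ gives
$$\|S-\rho(Z-Z_0)\|_1\le\|S\|_1+\gamma\Delta/4.$$
We have $w(\mathcal D)\le2\omega$. Since $\mathcal D$ is symmetric, Khintchine's inequality gives $\mathrm{rad}(\mathcal D)\le\sqrt2\,w(\mathcal D)$. Lemma 1 now yields
$$2\gamma\|M_3+\rho Z-A\|_1\le\gamma\Delta/4+C\rho\,\omega\sqrt{\log n}.$$
As $\rho=765r^5\ell^2\gamma^{-2}\Delta$, the right side is at most $\gamma\Delta/2$ when $c_1$ is small. So the error is at most $\Delta/4$ before rounding and $\Delta/2$ after it. Once $\Delta<1/2$, the nearest integer matrix is $A$. ∎

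### B. Construction of the Convex Set

Let $\xi=(\xi_1,\dots,\xi_{n_1})$ be indeterminates. For $\mathbf i\in[n_1]^d$, write $\xi_{\mathbf i}=\xi_{i_1}\cdots\xi_{i_d}$. Put $\Phi(\xi)=\mathbb E\langle g,\xi\rangle^d$, where $g$ is a uniform sign vector.

Consider linear functionals $\Lambda_0,\dots,\Lambda_{n_2}$ on polynomials of degree at most $d$, with values in $[-1,1]$ on monomials. Impose the following constraints, where $j$ ranges over $1,\dots,n_2$:

- **(C1)** $\Lambda_j(F^2)\ge0$ whenever $\deg F\le d/2$, and $\sum_j\Lambda_j(1)\le1$.
- **(C2)** $\Lambda_j(F^2)\le\sigma\Lambda_0(F^2)$ whenever $F$ is homogeneous of degree $d/2$.
- **(C3)** $\sum_{\mathbf i}|\Lambda_0(\xi_{\mathbf i})|\le1$ and $\Lambda_0(\Phi)\le(d\tau)^{d/2}$.

Let $\mathcal C_d$ be the set of the resulting matrices $Z_{ij}=\Lambda_j(\xi_i)$.

**Lemma 6.** *For even $d\ge2$, we have $\mathcal F\subseteq\mathcal C_d$ and $w(\mathcal C_d)\le2\eta$, where*
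$$\eta^d=\sigma n_2(d\tau)^{d/2}+2\sigma\sqrt{dn_2\log n}.$$

*Proof.* For $xy^*\in\mathcal F$, take $\Lambda_0(F)=F(x)$ and $\Lambda_j(F)=|y_j|F(\operatorname{sgn}(y_j)x)$. Conditions (C1) and (C2) follow from the bounds on $y$. Condition (C3) follows from $\|x\|_1^d\le1$ and $\Phi(x)\le(d\|x\|_2^2)^{d/2}\le(d\tau)^{d/2}$.

For the width, let $g$ be a uniform sign matrix and put $z_j=\langle g_{\cdot j},\xi\rangle$. The univariate polynomial $\eta+\eta^{1-d}z^d-z$ is nonnegative, hence a sum of squares. By (C1) and (C2), every $Z\in\mathcal C_d$ satisfies
$$\langle g,Z\rangle=\sum_j\Lambda_j(z_j)\le\eta+\eta^{1-d}\sigma\Lambda_0\Big(\sum_jz_j^d\Big).$$
Expand $\sum_jz_j^d=n_2\Phi+\sum_{\mathbf i}\theta_{\mathbf i}\xi_{\mathbf i}$, where
$$\theta_{\mathbf i}=\sum_j\big(g_{i_1j}\cdots g_{i_dj}-\mathbb E\,g_{i_1j}\cdots g_{i_dj}\big).$$
Each $\theta_{\mathbf i}$ is either zero or a sum of $n_2$ independent signs. Hence
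$$\mathbb E\max_{\mathbf i}|\theta_{\mathbf i}|\le\sqrt{2n_2\log(2n_1^d)}\le2\sqrt{dn_2\log n}.$$
By (C3), $\Lambda_0(\sum_jz_j^d)\le n_2(d\tau)^{d/2}+\max_{\mathbf i}|\theta_{\mathbf i}|$. Taking expectations gives $w(\mathcal C_d)\le\eta+\eta^{1-d}\eta^d=2\eta$. ∎

### C. Validity of Algorithm 1

*First round.* Apply Lemma 3 to the column and row spaces of $L$. The sampling probabilities are constant, so rescaling plays no role. The core $A$ has the same rank as $L$, and
$$\tau=2/K_1,\quad\sigma=2/K_2,\quad n_1\le3sK_1,\quad n_2\le3sK_2.$$
In Lemma 6, the choice of $K_1$ and $K_2$ gives
$$\eta^d\le6s(2d/K_1)^{d/2}+4\sqrt{3ds\log n/K_2}\le(\omega/2)^d.$$
So Lemma 5 applies with $\mathcal C=\mathcal C_d$, and $A$ is recovered. This round reads at most $9s^2K_1K_2\le\mu^{3+\varepsilon}\Gamma$ entries, because $2/d\le\varepsilon$.

*Second round.* For the analysis, define $I'$ and $J'$ from the true core, so that they are independent of $\Omega$. They are the sets used by the algorithm whenever the first round succeeds.

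We have $K_0\pi_i\le K_0\tau\le1$, so $p_i\le1$, and $\sum_ip_i\le4K_0r$. By Lemma 3, $|I'|\le9K_0r$, and the column space of $A$ maps injectively onto a $(2/K_0)$-flat space.

Since $A$ and $L$ have equal rank, each column of $L_{I\cdot}$ lies in the column space of $A$. By Lemma 2, it is the unique minimizer in Step 4. Thus $\hat L_{I\cdot}=L_{I\cdot}$, and likewise $\hat L_{\cdot J}=L_{\cdot J}$. Equality of ranks also gives $L=L_{\cdot J}A^\dagger L_{I\cdot}$. This round reads at most $18K_0rn$ entries. The total failure probability is $O(n^{-9})$.

*Running time.* Algorithm 2 makes $O(B+\log n)$ iterations, and rounding keeps the bit length polynomial. All steps are linear programs or linear algebra, except the fit over $\mathcal C_d$. That is a bounded semidefinite program of size $n^{O(d)}$.

This program has an explicit interior point. Take $\Lambda_0=\zeta\,\mathbb G$ and $\Lambda_j=\zeta^2\,\mathbb G$, where $\mathbb G$ is the standard Gaussian expectation and $\zeta$ is a small rational. The moment matrix of $\mathbb G$ is integral and positive definite, so a feasible ball around this point has radius of polynomial bit length. The ellipsoid method [20] therefore finds a feasible point of the required accuracy in polynomial time. ∎

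## VI. Proof of Theorem 2

### A. Construction of the Test

Suppose that $\mathcal A$ contradicts (i). If it is a distinguisher, call its answer its *vote*. If it names a vertex, let it always vote "null".

Put $\lambda=n/k$ and $\delta=\varepsilon/5$, so that $\mathcal A$ makes at most $Q=O(\lambda^{3-5\delta})$ distinct queries. We enforce its query and time bounds on every input. Let $N$ be a power of two with $N=\Theta(\lambda^{2-\delta})$. Then $N$ divides $n$. Set
$$\kappa=N/\lambda,\qquad D=\lceil\lambda^{2-2\delta}\rceil,\qquad t=\lceil5/\delta\rceil+1,\qquad T=2t^2.$$
Note that $\kappa=\Theta(\lambda^{1-\delta})\le N^{1/2-\Omega(1)}$ and that $T$ is a constant. We construct a test between $G(N,p)$ and $G(N,\kappa,p)$ for $p=q^{T+1}$.

**Cloning.** From the input graph, make graphs $H_0,\dots,H_T$ as follows. An edge of the input is put in every copy. For a non-edge, draw $T+1$ independent $\mathrm{Ber}(q)$ bits conditioned on not all being $1$. The copies share the planted clique, if there is one. All their other edges are independent $\mathrm{Ber}(q)$.

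**Simulation.** Run $\mathcal A$ a total of $\lambda$ times. For each run, draw a new map $h:[n]\to[N]$, uniformly among those whose fibers all have size $n/N$. A vertex is *heavy* once it has appeared in $D$ queries of the current run. Answer a query $\{u,v\}$ as follows.

- If $u$ or $v$ is already heavy, or if $h(u)=h(v)$, answer with a new $\mathrm{Ber}(q)$ coin.
- Otherwise, answer with the bit of the pair $\{h(u),h(v)\}$ in the first of $H_1,\dots,H_T$ where that pair has not been used in any run. If there is no such copy, stop and report *overflow*.

Let $W\subseteq[N]$ collect, over all runs, the images of the heavy vertices, of the named vertices, and of the endpoints of queries with $h(u)=h(v)$.

**Decision.** Answer "planted" if any of the following occurs:

1. There is an overflow.
2. A majority of the runs vote "planted".
3. The centered adjacency matrix $H_0-q(\mathbf 1\mathbf 1^*-\mathrm{Id})$, restricted to $W$, has spectral norm at least $\kappa/3$.

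### B. Validity of the Test

Consider an ideal simulation with infinitely many copies of the same kind. It agrees with the real one until an overflow. Since it never reuses a bit, its runs are independent and identically distributed, given the clique.

**Null case.** For any fixed maps $h$, all answers are independent $\mathrm{Ber}(q)$ bits. The transcripts are therefore independent of the maps. Each run is a genuine run on $G(n,q)$ and votes "planted" with probability at most $0.4$. So event 2 has probability $o(1)$.

Condition on the transcripts. Take the disjoint union, over the runs, of the graphs of queries made when neither endpoint was heavy. It has maximum degree at most $D$, and its number of edges is $e\le\lambda Q=O(\lambda^{4-5\delta})$.

An overflow requires more than $2t^2$ of these edges to map to one pair. Such a set contains a matching or a star with $t$ edges: otherwise the endpoints of a maximal matching would cover at most $2(t-1)^2$ edges.

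There are at most $e^t$ such matchings and $2eD^{t-1}$ such stars. Any $j\le2t$ distinct vertices have prescribed images with probability at most $2N^{-j}$. Summing over pairs in $[N]$, event 1 has probability
$$O\big(N^2(e/N^2)^t+e(D/N)^{t-1}\big)=O\big(\lambda^{4-3\delta t}+\lambda^{4-\delta(t-1)}\big)=o(1).$$

Each run has at most $2Q/D$ heavy vertices, and each query has $h(u)=h(v)$ with probability at most $1/N$. Hence
$$\mathbb E|W|\le\lambda(2Q/D+1+Q/N)=O(\lambda^{2-3\delta}).$$
The set $W$ is independent of $H_0$. By the matrix Bernstein inequality [21], the norm in event 3 is $O(\sqrt{|W|\log N}+\log N)$ with probability $1-o(1)$. Since $\kappa^2=\Theta(\lambda^{2-2\delta})$, Markov's inequality shows that event 3 has probability $o(1)$.

**Planted case.** An overflow produces the correct answer. It is therefore enough to show that event 2 or event 3 occurs in the ideal simulation with probability $1-o(1)$.

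Fix the clique $\mathcal K$. Let $\pi$ be the probability that one run puts some vertex of $\mathcal K$ into $W$.

Suppose $\pi\ge1/20$. The law of a run is invariant under permutations of $\mathcal K$, so it contributes each given clique vertex with probability at least $1/(20\kappa)$. Thus $W\supseteq\mathcal K$ except with probability $\kappa\exp(-\lambda/(20\kappa))=o(1)$. The norm in event 3 is then at least $(1-q)(\kappa-1)\ge\kappa/3$.

Suppose $\pi<1/20$. The set $h^{-1}(\mathcal K)$ is a uniform $k$-subset of $[n]$. A run can be coupled with a genuine run on $G(n,k,q)$ until a query inside this set is answered by a coin. When that happens, a vertex of $\mathcal K$ enters $W$. So the two runs agree with probability greater than $19/20$.

If $\mathcal A$ named a clique vertex with probability at least $0.6$, we would get $\pi\ge0.55$, a contradiction. So $\mathcal A$ is a distinguisher, and each run votes "planted" with probability at least $0.55$. Event 2 then has probability $1-o(1)$.

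The test runs in time $\mathrm{poly}(n)=\mathrm{poly}(N)$, and both of its errors tend to zero. This contradicts Hypothesis 1 and proves (i).

### C. From Graphs to Matrices

Let $n$ be a power of two, and let $k$ be the power of two in $[4n/\mu,8n/\mu)$. Split the vertices of a graph on $[2n]$ into two halves, and let $X$ be the off-diagonal block of its adjacency matrix.

Under $G(2n,q)$, $X$ follows Model 1 with $L=0$ and an adversary who writes $1$ on $\Omega$. Under $G(2n,k,q)$, it follows the same model with $L=\mathbf 1_U\mathbf 1_V^*$, where $U$ and $V$ are the two parts of the clique. With probability $1-o(1)$, both parts have size at least $k/4\ge n/\mu$, so $L\in\mathcal L(n,1,\mu)$.

Completing $L$ distinguishes the two cases, and a row of positive score is a clique vertex. Since $2n/k=\Theta(\mu)$, (ii) follows from (i). ∎

## VII. Conclusion

For matrices of small rank, learning where to sample in polynomial time costs $\mu^{3\pm\varepsilon}$ corrupted entries, and completion then costs $\Theta(nr\log n)$. Both proofs point to the same requirement: about $\mu$ rows or columns must each be read in about $\mu^2$ places.

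The cubic lower bound is conditional on Hypothesis 1. The dependence of the additive term on $r$ is not claimed to be sharp. We leave open whether $(\mu r)^{3+\varepsilon}$ suffices at every rank, and whether the factor $\mu^\varepsilon$ can be removed in polynomial time.

## Appendix A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Let $b$ be the indicator of $\Omega$. The triangle inequality on $\Omega$ gives
$$\|S-\rho z\|_1-\|S\|_1\ge\rho\sum_i(1-2b_i)|z_i|\ge2\gamma\|\rho z\|_1-2\rho\Psi(b),$$
where $\Psi(b)=\sup_{z\in\mathcal D}\sum_i(b_i-q)|z_i|$.

Applying $1$-Lipschitz maps coordinatewise does not increase $w$ (the contraction principle [22, Ch. 11]). With symmetrization, this gives
$$\mathbb E\Psi\le2\,\mathbb E\sup_{z\in\mathcal D}\sum_ig_ib_i|z_i|\le2w(\mathcal D).$$
A convex $R$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $Rx$ with probability at most $e^{-x^2/2}$ [22, Thm. 6.10]. Apply this to $\Psi$ with $R=\mathrm{rad}(\mathcal D)$ and $x=\sqrt{20\log n}$. ∎

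*Proof of Lemma 2.* Let $P$ be the projector onto $E$, let $\tau=2/K_0$, and let $\mathcal D=\{z\in E:\|z\|_1=1\}$. By (1), $\mathrm{rad}(\mathcal D)\le\sqrt\tau$.

For $z\in\mathcal D$ we have $\langle g,z\rangle=\langle Pg,z\rangle\le\|Pg\|_\infty$. The rows of $P$ have Euclidean norm at most $\sqrt\tau$, so $w(\mathcal D)\le\sqrt{2\tau\log(2n)}$. For large $C_1$, the error term in Lemma 1 is at most $\gamma\rho$. ∎

*Proof of Lemma 3.* Let $x_i^*$ be the rows of a matrix whose columns are an orthonormal basis of $E$, so that $\|x_i\|_2^2=\pi_i$. The matrix $\Sigma=\sum_{i\text{ kept}}x_ix_i^*/p_i$ has mean $\mathrm{Id}$. Its summands are independent, positive semidefinite and of norm at most $1/K$.

The matrix Chernoff bound [21] gives $\Sigma\succeq\frac12\mathrm{Id}$ except with probability $ne^{-K/8}$. The map is then injective, and the new diagonal entries are $x_i^*\Sigma^{-1}x_i/p_i\le2/K$. By the scalar Bernstein inequality, the bound on the number of coordinates fails with probability at most $e^{-K/3}$. ∎

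*Proof of Lemma 4.* Let $\mathcal R$ be the set of unprocessed rows, initially all of them. In each of $\ell$ rounds, draw $4r$ independent uniform indices from $\mathcal R$. For each $i\in\mathcal R$, find by linear programming the point nearest to $M_{i\cdot}$ in $\ell_1$ within the span of the drawn rows of $M$. If the distance is at most $16r\Delta/|\mathcal R|$, make that point row $i$ of $M_1$. Remove these rows from $\mathcal R$ at the end of the round.

If $\mathcal R$ becomes empty, then $\operatorname{rank}M_1\le4r\ell$ and $\|M_1-M\|_1\le16r\ell\Delta$, as required. Otherwise report failure. It remains to show that each round removes at least half of $\mathcal R$ in expectation, since failure then has probability at most $n2^{-\ell}\le1/2$.

Put $\delta_i=\|(M-A)_{i\cdot}\|_1+\Delta/n$, so that $\sum_i\delta_i\le2\Delta$. Draw one more uniform index $i_0\in\mathcal R$. Among the $4r+1$ drawn vectors $A_{i\cdot}/\delta_i$, choose a basis of maximal volume for their span, breaking ties at random. By symmetry, the extra draw is outside this basis with probability at least $3/4$. In that case Cramer's rule gives
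$$A_{i_0\cdot}/\delta_{i_0}=\sum_tc_tA_{i_t\cdot}/\delta_{i_t},\qquad|c_t|\le1,$$
with at most $r$ terms. The same combination of rows of $M$ approximates $M_{i_0\cdot}$ to within $(r+1)\delta_{i_0}\le2r\delta_{i_0}$.

By Markov's inequality, $\delta_{i_0}\le8\Delta/|\mathcal R|$ with probability at least $3/4$. So $i_0$ is removed with probability at least $1/2$. ∎

## Appendix B. Proof of Theorem 3

*(a)* Put $K=\lceil Cr\omega^{-4}\log n\rceil$. Using the given scores, select rows and columns as in Lemma 3, with probabilities that are powers of $4$ within a constant factor of $K\pi_i$. These are at most $1$ because $\mu\Gamma_0\le n$.

Rescale the selected rows and columns of $X$ by the factors $p_i^{-1/2}$. This preserves integrality, rank and the corrupted positions, and keeps the bit length polynomial. The core has sides $O(Kr)$, and $\tau=\sigma=2/K$. Lemma 6 with $d=2$ gives
$$w(\mathcal C_2)^2=O\big(r/K+\sqrt{r\log n/K}\big)\le\omega^2.$$
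So Lemma 5 recovers the core from $O(K^2r^2)\le\Gamma_0\le n$ entries. Finish as in Section V-C and undo the scaling.

*(b)* Run Algorithm 1 with $\mathcal C=\operatorname{conv}\mathcal F$ and $K_1=K_2=2\lceil C\omega^{-2}\log n\rceil$. Then $\tau=\sigma$, and $1/\tau$ is an integer. The polytope $\{\|x\|_1\le1,\ \|x\|_\infty\le\tau\}$ has at most $(2n+1)^{1/\tau}$ vertices, and $\mathrm{rad}(\mathcal F)\le\tau$. Therefore
$$w(\mathcal C)\le2\sqrt{\tau\log(2n+1)}\le\omega.$$
Lemma 5 applies, and the first round reads at most $9s^2K_1^2\le\mu^2\Gamma_0$ entries.

*(c)* Split the columns into $r$ blocks of size at least $\lfloor n/r\rfloor$. Let $L$ be an independent uniform sign on each of the $m=nr$ pairs (row, block), and let the adversary flip the signs on $\Omega$. By the matrix Chernoff bound, $L\in\mathcal L(n,r,2)$ with probability $1-o(1)$.

Given any transcript, the $m$ signs are independent. A sign that was read at $t$ positions takes each value with posterior probability at least $q^t/2$. If at most $m\log m/(4\log(1/q))$ entries are read, then half of the signs have $q^t\ge m^{-1/2}$. The success probability is at most $(1-\frac12m^{-1/2})^{m/2}=o(1)$. This gives the term $nr\log n$.

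For the other two bounds, let the adversary change nothing. Let $U$ and $V$ be independent uniform sets of size $\lceil n/\mu\rceil$.

If $L=\pm\mathbf 1_U\mathbf 1_V^*$ with a uniform sign, then $\mu^2/16$ queries all return $0$ with probability at least $3/4$.

If $L=x\mathbf 1_V^*$ with $x$ a uniform sign vector, then a one-round sample of size at most $\mu n/8$ has a row with at most $\mu/8$ entries. These all miss $V$ with probability at least $3/4$.

In both cases a uniform sign then remains unseen, so the algorithm fails with probability at least $3/8>1/3$. ∎
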